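# The Intrinsic Dimension of Lipschitz Regression under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the number of samples needed to estimate a Lipschitz function under a Gaussian design, for every covariance matrix, every norm, and every dimension. Two linear quantities govern the problem: the entropy of the admissible slopes, and the largest dimension of a subspace on which the norm is comparable to the Mahalanobis norm. Up to a polynomial change of the accuracy, they determine the logarithm of the sample complexity within a factor of two. It follows that the sample complexity exponent of Lipschitz regression either equals that of linear regression or is infinite. The upper bound rests on a structure theorem: every Lipschitz function is close to a multi-index model, with a number of indices polynomial in the subspace dimension. The lower bound uses only max-affine functions, so the same characterization holds for convex Lipschitz regression. We also give upper bounds for non-Gaussian designs, including strongly log-concave ones.

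## 1. Introduction

We study how many noisy observations are needed to estimate a Lipschitz function of many variables. The data are $n$ independent pairs

$$
X_i\sim N(0,\Sigma),\qquad Y_i=f_*(X_i)+\xi_i,\qquad i\in[n]=\{1,\dots,n\}, \tag{1}
$$

where $\xi_i\sim N(0,1)$ is independent of $X_i$. The unknown function $f_*$ has mean zero and is 1-Lipschitz with respect to an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$. The loss is the squared $L_2$ distance under the design.

In fixed dimension the classical rate is $n^{-2/(2+d)}$ (Stone, 1982). Nearest neighbors and tree-based methods replace $d$ by an intrinsic dimension $d_*$, defined through covers of the covariate space (Kulkarni and Posner, 1995; Kpotufe and Dasgupta, 2012). Balázs (2026) obtains the same rate, up to logarithms, with a tractable delta-convex extension of max-affine regression. His estimator may use the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, and the choice affects the bound only by a factor of $d$. Covering numbers are the right measure when the design is chosen adversarially (Ashlagi et al., 2026). For a nondegenerate Gaussian design, however, $d_*=d$, and these guarantees require exponentially many samples.

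Special cases show that far fewer samples can suffice. For the Euclidean norm, Bizeul and Klartag (2025) show that accuracy $\epsilon$ costs $d^{\Theta(1/\epsilon^2)}$ samples in high dimension. Adcock et al. (2024) study Hilbert norms in infinite dimension. For the max-norm and product measures, Austin (2016) extends the junta theorem of Friedgut (1998): every Lipschitz function is close to a function of boundedly many coordinates. These arguments depend on a Hilbert norm or on independent coordinates aligned with the norm. They leave open which property of a general norm and design causes the curse of dimensionality.

We answer this question for all Gaussian designs. Restrict to the range of $\Sigma$, whiten the covariates, and fix the scale so that the largest variance of a 1-Lipschitz linear function is one. The design is then the standard Gaussian measure $\gamma$, the Mahalanobis norm is the Euclidean norm $|\cdot|$, and $\max_{|x|=1}\|x\|=1$. For $\epsilon\in(0,1]$ define

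$$
b(\epsilon)=\max\big\{\dim E:\ E\text{ is a subspace and }\|x\|\ge\epsilon|x|\text{ for all }x\in E\big\}. \tag{2}
$$

This counts the Bernstein numbers of the identity from $|\cdot|$ to $\|\cdot\|$ that are at least $\epsilon$, so we call it the *Bernstein dimension*. Theorem 1 shows that Lipschitz regression costs about as much as linear regression together with a polynomial regression in $b$ variables. Theorem 2 gives the reason: every Lipschitz function essentially depends on polynomially many (in $b$) linear forms. In particular, a dimension-free approximation as in Austin's theorem holds for a family of norms if and only if their Bernstein dimensions are bounded at every scale. To our knowledge, neither result was known for general norms.

Several earlier ideas are related. Eldan (2018) shows that the Gaussian width of the set of gradients of $f$ controls the structure of the Gibbs measure $e^f$. De et al. (2024) approximate any norm by a function of few linear forms, with an error proportional to $\mathbb E\|X\|$, which may far exceed the fluctuations that regression has to recover. Our proof splits the Gaussian vector into small independent increments and replaces them one at a time by samples. This recalls Lindeberg's method, the decoding of product codes, and the degree reduction by blocks of Kelman et al. (2020).

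Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## 2. The Proposed Algorithm

Let $G$ be the unit ball of the dual norm. It is a symmetric convex subset of the Euclidean unit ball and contains a unit vector. Let $\mathcal F$ be the class of centered 1-Lipschitz functions, with subclasses $\mathcal F^{\rm cvx}$ and $\mathcal F^{\rm lin}$ of convex and linear functions. Every $f\in\mathcal F$ has $\nabla f\in G$ almost everywhere, so we call the points of $G$ slopes.

Write $\|\cdot\|_\gamma$ for the $L_2(\gamma)$ norm. For a class $\mathcal C$, let $n(\mathcal C,\epsilon)$ be the smallest sample size at which some estimator satisfies $\mathbb E\|\hat f-f_*\|_\gamma^2\le\epsilon^2$ for all $f_*\in\mathcal C$. Let $N(G,\epsilon)$ be the size of a smallest Euclidean $\epsilon$-cover of $G$ by points of $G$, and set

$$
H(\epsilon)=1+\ln N(G,\epsilon),\qquad D(\epsilon)=\binom{b(\epsilon)+\lceil1/\epsilon\rceil}{b(\epsilon)} .
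$$

Thus $H$ is the entropy of the linear class, and $D$ is the dimension of the space of polynomials of degree at most $\lceil1/\epsilon\rceil$ in $b(\epsilon)$ variables.

### 2.1 Slope-subset Polynomial Fitting (SPF)

For a finite set $\Lambda\subset G$, let $\mathcal P(\Lambda,r,k)$ consist of the polynomials of degree at most $k$ in $\langle g_1,x\rangle,\dots,\langle g_r,x\rangle$, over all choices of $g_1,\dots,g_r\in\Lambda$.

**Algorithm 1 (SPF).** The inputs are the data, $\Lambda$, $r$, $k$, and a level $B>0$.

1. Clip the responses to $[-B,B]$.
2. For every $r$-tuple from $\Lambda$, fit a polynomial of degree at most $k$ in the corresponding linear forms by least squares.
3. Return the fit with the smallest empirical risk, clipped to $[-B,B]$.

### 2.2 Theoretical Guarantees of SPF

**Theorem 1.** *There is an absolute constant $C$ such that for every dimension, every norm, and every $\epsilon\in(0,1/2]$:*

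*(a) $n(\mathcal F,\epsilon)\le H(\epsilon^C)\,D(\epsilon^C)$, and SPF with suitable parameters attains this bound.*

*(b) $n(\mathcal F^{\rm cvx},\epsilon^C)\ge\max\{H(\epsilon),D(\epsilon)\}$. Moreover, $n(\mathcal F^{\rm lin},\epsilon/8)\ge H(\epsilon)$.*

**Theorem 2.** *There is an absolute constant $C$ such that for every dimension, every norm, and every $\epsilon\in(0,1/2]$:*

*(a) Every $f\in\mathcal F$ is within $\epsilon$ in $L_2(\gamma)$ of a polynomial of degree at most $C/\epsilon^2$ in at most $(b(\epsilon^C)/\epsilon)^{C/\epsilon^2}$ linear forms. These can be taken from any prescribed $\epsilon^C$-cover of $G$.*

*(b) Some max-affine $f\in\mathcal F$ is at distance at least $\epsilon^C$ from every function of at most $\epsilon^Cb(\epsilon)$ linear forms.*

Parts (a) are proved in Section 3, and parts (b) in Section 4.

Consider now a sequence of problems indexed by $d$, and a reference scale $t_d\to\infty$, such as $d$ or $\ln d$. Define the sample complexity exponent

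$$
\alpha(\mathcal C)=\sup_{\epsilon\in(0,1/2]}\ \limsup_{d\to\infty}\frac{\ln(1+n(\mathcal C_d,\epsilon))}{\ln t_d}.
$$

**Corollary 3.** *If $b_d(\epsilon)=t_d^{o(1)}$ for every $\epsilon$, then $\alpha(\mathcal F)=\alpha(\mathcal F^{\rm cvx})=\alpha(\mathcal F^{\rm lin})$. Otherwise $\alpha(\mathcal F)=\alpha(\mathcal F^{\rm cvx})=\infty$.*

*Proof.* Theorem 1 gives

$$
n(\mathcal F,\epsilon)\le n(\mathcal F^{\rm lin},\epsilon^C/8)\,\big(1+b(\epsilon^C)\big)^{\lceil\epsilon^{-C}\rceil}, \tag{3}
$$

which proves the first claim. Otherwise $b_d(\epsilon_0)\ge t_d^{a}$ along a subsequence, for some $\epsilon_0,a>0$. Along it, $D_d(1/K)\ge(t_d^a/K)^K$ for every integer $K\ge1/\epsilon_0$. Hence $\alpha(\mathcal F^{\rm cvx})\ge aK$ for all large $K$. ∎

### 2.3 Discussion of SPF and Its Guarantees

For the Euclidean norm, $b(\epsilon)=d$ and $H\le D$. Theorem 1 then interpolates between $\epsilon^{-\Theta(d)}$ at high accuracy and $d^{\mathrm{poly}(1/\epsilon)}$ in high dimension. At the other extreme, when $b$ stays bounded, (3) shows that all Lipschitz functions can be learned at a multiple of the cost of the linear ones, where the multiple depends only on the accuracy. In every case $n(\mathcal F,\epsilon)\le n(\mathcal F^{\rm cvx},\epsilon^C)^2$, so convexity alone never removes the curse of dimensionality.

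As a further example, take the max-norm and an arbitrary correlation matrix $\Sigma$ with largest eigenvalue $\kappa\le d$. After whitening, $\|x\|=\max_i|\langle a_i,x\rangle|$ for unit vectors $a_i$ with Gram matrix $\Sigma$. By Maurey's sampling argument, the averages of $\lceil\delta^{-2}\rceil$ vectors $\pm a_i$ form a $\delta$-cover of $G$. Hence $H(\delta)\le C\delta^{-2}\ln(2d)$.

To bound $b(\delta)$, let $E$ be a subspace as in (2), of dimension $r$ and with orthogonal projection $P_E$. Since $\sum_i|P_Ea_i|^2\le\kappa r$, at most $\kappa r/\delta^2$ indices have $|P_Ea_i|\ge\delta$. The sets $\{|\langle a_i,\cdot\rangle|\ge\delta\}$ for these indices cover the unit sphere of $E$, and each has measure at most $2e^{-r\delta^2/2}$. Therefore $b(\delta)\le C\delta^{-2}\ln(2\kappa/\delta)$, and

$$
n(\mathcal F,\epsilon)\le C_\epsilon\,\ln(2d)\,(\ln3\kappa)^{C_\epsilon},
$$

where $C_\epsilon$ depends only on $\epsilon$. So polylogarithmically many samples suffice under arbitrary correlations, with no sparsity assumption. The growing powers of $\ln d$ cannot be avoided: if the $a_i$ form a $1/2$-cover of the unit sphere of $\mathbb R^m$ with $m\asymp\ln d$, then $b(1/2)=m$.

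In this example the linear forms are averages of signed coordinates, so SPF needs only an upper bound on $\kappa$. For fixed $\epsilon$ and $\kappa$ it runs in time polynomial in $n$ and $d$. In general, SPF needs a cover of $G$, which depends on $\Sigma$, and it solves $|\Lambda|^r$ least squares problems. We do not claim polynomial running time in general.

## 3. Analysis of SPF

We first prove three auxiliary lemmas. We then derive the approximation results and combine them with a standard risk bound.

### 3.1 Technical Preparations

For a scalar or vector-valued $u\in L_2(\gamma)$, let $u=\sum_lu^{=l}$ be its Hermite expansion, with partial sums $u^{\le k}$. Throughout, $Z$ is a standard Gaussian vector. The operator

$$
T_\rho u(x)=\mathbb Eu\big(\rho x+\sqrt{1-\rho^2}\,Z\big)
$$

multiplies $u^{=l}$ by $\rho^l$, and it preserves the property of taking values in $G$. For a subspace $V$, put $Q_V=I-P_V$. We use the standard facts

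$$
\|u-u^{\le k}\|_\gamma^2\le\frac{\|\nabla u\|_\gamma^2}{k},\qquad
\nabla(u^{\le k})=(\nabla u)^{\le k-1},\qquad
\big\|u-\mathbb E[u\mid P_VX]\big\|_\gamma\le\|Q_V\nabla u\|_\gamma . \tag{4}
$$

In particular, $\|f\|_\gamma\le1$ for $f\in\mathcal F$. The Frobenius, operator, and trace norms of a matrix are written $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\rm tr}$.

The first lemma says that the linear part of any map into $G$ has approximately low rank.

**Lemma 4.** *Let $\Theta:\mathbb R^d\to G$ be measurable, $\delta\in(0,1]$, and $m\ge8b(\delta)/\delta^2$ an integer. Then $M=\mathbb E[\Theta(Z)Z^\top]$ is within squared Frobenius distance $2\delta$ of a matrix of rank at most $m$.*

*Proof.* Bessel's inequality gives $\|M\|_F\le1$. Remove the $m$ largest terms from the singular value decomposition of $M$ and call the remainder $A$. Then $\|A\|_F\le1$, $\sigma:=\|A\|_{\rm op}\le m^{-1/2}$, and

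$$
\|A\|_F^2=\operatorname{tr}(A^\top M)=\mathbb E\langle\Theta(Z),AZ\rangle\le\mathbb E\|AZ\| .
$$

Let $j=b(\delta)+1$, and let $\mathbf Z$ be a $d\times j$ standard Gaussian matrix. The inequalities of Gordon (1985) state that every norm $\|\cdot\|'\le|\cdot|$ satisfies

$$
\mathbb E\|AZ\|'-\sigma\sqrt j\le\mathbb E\min_{|v|=1}\|A\mathbf Zv\|'\le\mathbb E\max_{|v|=1}\|A\mathbf Zv\|'\le\mathbb E\|AZ\|'+\sigma\sqrt j .
$$

Either $A\mathbf Z$ has a nontrivial kernel, or its range has dimension greater than $b(\delta)$. In both cases some unit vector $v$ has $\|A\mathbf Zv\|\le\delta|A\mathbf Zv|$. Apply the lower bound to $\|\cdot\|$ and the upper bound to $|\cdot|$. This gives $\mathbb E\|AZ\|-\sigma\sqrt j\le\delta(1+\sigma\sqrt j)$. Since $\sigma\sqrt j\le\delta/2$, we obtain $\mathbb E\|AZ\|\le2\delta$. ∎

The next lemma is in the spirit of the sampling bounds of Frieze et al. (2004). We need its error to be linear in the *squared* distance to the subspace.

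**Lemma 5.** *Let $U$ be a random vector with $|U|\le1$ and $\mathbb E|Q_VU|^2\le\eta$, where $\dim V\le m$. Let $U_1,\dots,U_q$ be independent copies of $U$. Then*

$$
\mathbb E\Big\|\mathbb E[UU^\top]-\frac1q\sum_iU_iU_i^\top\Big\|_{\rm tr}\le2\eta+2\sqrt{m/q}.
$$

*Proof.* Call the difference $S$, and write $S=P_VS+Q_VSP_V+Q_VSQ_V$. The first two terms have rank at most $m$, so each has trace norm at most $\sqrt m\|S\|_F$. Also $\mathbb E\|S\|_F^2\le1/q$. The last term is a difference of two positive semidefinite matrices, each with expected trace at most $\eta$. ∎

We now describe the replacement scheme. Fix integers $k,J\ge2$ and $q\ge1$, and let $\rho=k^{-1/k}$. For $j\in[J]$ and $i\in[q]$, take standard Gaussian vectors $Z_{j,i}$ and $Z'_j$, and uniform indices $I_j\in[q]$, all independent. Conditionally on the array $(Z_{j,i})$, let $\nu_j$ be the law of

$$
J^{-1/2}\Big(\sum_{l\le j}Z_{l,I_l}+\sum_{l>j}Z'_l\Big),
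$$

and let $\mu_j$ be the law of the same sum without its $j$th term. These random measures have the following properties.

- $\nu_0=\gamma$ and $\mathbb E\nu_J=\gamma$.
- $\nu_J$ is supported on the span $W$ of the array, and $\dim W\le qJ$.
- $\mu_j$ is independent of $(Z_{j,i})_{i\in[q]}$, and $\mathbb E\mu_j=\mu:=N(0,(1-1/J)I)$.

Let $\mathbb E_z$ average over $z\sim\gamma$, let $\hat{\mathbb E}_j$ average over $z\in\{Z_{j,1},\dots,Z_{j,q}\}$, and put $\Delta_j=\mathbb E_z-\hat{\mathbb E}_j$. Telescoping gives

$$
\int h\,d\gamma-\int h\,d\nu_J=\sum_{j=1}^J\int\Delta_j\big[h(x+z/\sqrt J)\big]\,d\mu_j(x). \tag{5}
$$

For fixed $x$, split a function $u$ into its Hermite components in $z$ of degrees $0$, $1$, and at least $2$:

$$
u(x+z/\sqrt J)=u_0(x)+u_1(x)z+u_2(x,z). \tag{6}
$$

**Lemma 6.** *If $u=T_\rho w$ with $\|w\|_\gamma\le1$, then $\|u-u^{\le2k}\|_\gamma^2\le k^{-4}$ and $\int\mathbb E_z|u_2|^2\,d\mu\le k^2/J^2$.*

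*Proof.* The first claim follows from $\rho^{4k}=k^{-4}$. For the second, let $x\sim\mu$, and let $z,z'$ be $s$-correlated standard Gaussian vectors. Then $x+z/\sqrt J$ and $x+z'/\sqrt J$ are standard Gaussian with correlation $1-1/J+s/J$. Expand the expected inner product of the two values of $u$ in both ways and compare the coefficients of $s^m$. This shows that the component of degree $m$ in $z$ has mean square

$$
\sum_l\mathbb P\{\mathrm{Bin}(l,1/J)=m\}\,\rho^{2l}\|w^{=l}\|_\gamma^2 .
$$

Now use $\mathbb P\{\mathrm{Bin}(l,1/J)\ge2\}\le l^2/J^2$ and $l\rho^l\le k$. ∎

### 3.2 Approximation of Lipschitz Functions

The following result is the main step. It extends Lemma 4 from the linear part of a map to all its components of degree at most $k$.

**Proposition 7.** *Let $k\ge2$ and $\delta=k^{-8}$, and let $\Lambda$ be a finite $\delta$-cover of $G$. For every measurable $\Theta:\mathbb R^d\to G$ there is a subspace $V$, spanned by at most $(k\,b(\delta))^{Ck}$ points of $\Lambda$, such that $\|Q_V\Theta^{\le k}\|_\gamma\le7/\sqrt k$.*

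*Proof.* Let $u=T_\rho\Theta$, which takes values in $G$. Set

$$
J=k^5,\qquad m=8b(\delta)k^{16},\qquad q=(m+1)k^{16}.
$$

Fix $x$ and apply Lemma 4 to $z\mapsto u(x+z/\sqrt J)$, whose linear part is $u_1(x)$. Let $V_x$ be spanned by $u_0(x)$ and the range of the resulting low-rank matrix. Then $\dim V_x\le m+1$, and the orthogonality of the terms in (6) gives

$$
\mathbb E_z\big|Q_{V_x}u(x+z/\sqrt J)\big|^2\le2\delta+\mathbb E_z|u_2(x,z)|^2 .
$$

Apply (5) to $h=uu^\top$, and bound each term by Lemmas 5 and 6:

$$
\mathbb E\Big\|\int uu^\top d\gamma-\int uu^\top d\nu_J\Big\|_{\rm tr}\le J\Big(4\delta+\frac{2k^2}{J^2}+2k^{-8}\Big)=8k^{-3}. \tag{7}
$$

Let $V_1$ be the span of the values of $u^{\le2k}$ on $W$. The restriction of $u^{\le 2k}$ to $W$ is a polynomial map of degree at most $2k$ in at most $qJ$ variables. Its values lie in the span of its coefficient vectors, so $\dim V_1\le(qJ+1)^{2k}$. On $W$ we have $|Q_{V_1}u|\le|u-u^{\le2k}|$. Hence

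$$
\|Q_{V_1}u\|_\gamma^2\le\Big\|\int uu^\top d\gamma-\int uu^\top d\nu_J\Big\|_{\rm tr}+\int|u-u^{\le2k}|^2d\nu_J .
$$

By (7) and Lemma 6, the right side has mean at most $9k^{-3}$. Fix a realization of the array for which it is at most this value.

Let $U$ be a point of $\Lambda$ nearest to $u(X)$, where $X\sim\gamma$. Then $\mathbb E|Q_{V_1}U|^2\le16k^{-3}$. Let $V$ be spanned by $r=k^6(qJ+1)^{2k}$ independent copies of $U$. The projection $Q_V$ annihilates their empirical second moment matrix. Lemma 5 therefore gives a realization of $V$ with $\mathbb E|Q_VU|^2\le34k^{-3}$, and so $\|Q_Vu\|_\gamma\le7k^{-3/2}$. Finally,

$$
\|Q_V\Theta^{\le k}\|_\gamma\le\rho^{-k}\|Q_Vu\|_\gamma\le7/\sqrt k,
$$

and $r\le(k\,b(\delta))^{Ck}$ because $qJ+1\le10\,b(\delta)k^{37}$. ∎

*Proof of Theorem 2(a).* Apply Proposition 7 to $\Theta=\nabla f$, and let $p=\mathbb E[f^{\le k}\mid P_VX]$. Then $p\in\mathcal P(\Lambda,r,k)$, and (4) gives

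$$
\|f-p\|_\gamma\le k^{-1/2}+\|Q_V(\nabla f)^{\le k-1}\|_\gamma\le8/\sqrt k. \tag{8}
$$

Take $k=\lceil64/\epsilon^2\rceil$. ∎

When the Bernstein dimension is very small, a simpler argument gives a better bound. It is a version of the classical comparison between Kolmogorov and Bernstein widths (Mityagin and Henkin, 1963).

**Lemma 8.** *Let $\Lambda$ be a finite $\delta$-cover of $G$, and let $b=b(\delta)$. Every $f\in\mathcal F$ is within $(b+2)\delta+k^{-1/2}$ of $\mathcal P(\Lambda,b,k)$.*

*Proof.* We find at most $b$ points of $\Lambda$ whose span $V$ is within $(b+1)\delta$ of every point of $\Lambda$. Then $|Q_V\nabla f|\le(b+2)\delta$, and (4) gives the claim.

We may assume that $\Lambda$ spans a space of dimension greater than $b$. Choose $g_0,\dots,g_b\in\Lambda$ spanning a parallelotope of maximal volume. Let $\eta_i$ be the distance from $g_i$ to the span of the others. By maximality, every point of $\Lambda$ is within $\eta_i$ of that span. Expanding in the dual basis gives $|x|\le\|x\|\sum_i1/\eta_i$ on $\operatorname{span}\{g_0,\dots,g_b\}$. By (2) we get $\sum_i1/\eta_i>1/\delta$, so some $\eta_i$ is below $(b+1)\delta$. ∎

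###  3.3 Proof of the Upper Bound

We use the following standard risk bound, which holds for any design with $\mathbb EY^4\le C$. In model (1) this moment condition follows from Gaussian concentration.

**Lemma 9.** *Let $\mathcal P$ be a union of $N$ linear spaces of functions, each of dimension at most $M$. Let $\hat f$ be the clipped least squares estimator over $\mathcal P$, as in Algorithm 1, with $B=1/\epsilon$. If $n\ge\epsilon^{-8}(M+\ln N)$, then*

$$
\mathbb E\|\hat f-f_*\|_{L_2}^2\le C\Big(\epsilon^2+\inf_{p\in\mathcal P}\|p-f_*\|_{L_2}^2\Big).
$$

*Proof.* Let $\bar Y$ be the clipped response and $\bar f=\mathbb E[\bar Y\mid X]$. Then $\|\bar f-f_*\|_{L_2}^2\le\mathbb EY^4/B^2\le C\epsilon^2$. The clipped class has empirical $L_2$ covering numbers at most $N(C/\tau)^{CM}$ at radius $B\tau$, for $\tau\le1$ (Györfi et al., 2002, Theorems 9.4 and 9.5). By symmetrization and Dudley's inequality, the expected largest deviation between its true and empirical risks for $\bar Y$ is at most $CB^2\sqrt{(M+\ln N)/n}\le C\epsilon^2$. Clipping the fit cannot increase its empirical risk. Hence $\mathbb E\|\hat f-\bar f\|_{L_2}^2\le\|p-\bar f\|_{L_2}^2+C\epsilon^2$ for every $p\in\mathcal P$, and the triangle inequality finishes the proof. ∎

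*Proof of Theorem 1(a).* We first note that $D(\delta)\ge1/\delta$, and that $D(\delta)^2\le D(\delta^4)$ for $\delta\le1/2$. The second inequality follows from $\binom{b+t}{b}=\prod_{i\le b}(1+t/i)$ and $(1+t/i)^2\le1+(t^2+2t)/i$.

Let $k=\lceil\epsilon^{-2}\rceil$. Choose an absolute integer $a\ge2$ such that, with $K=k^a$, the number $r$ in Proposition 7 satisfies $\binom{r+k}{k}\le(k\,b(k^{-8}))^K$. Put $\delta=1/(8K^4)$ and $b=b(\delta)$, and let $\Lambda$ be a smallest $\delta$-cover of $G$.

If $b\ge4K^3$, use this $r$ together with (8). In this case

$$
D(\delta)\ge\binom{b+2K}{2K}\ge\Big(\frac b{2K}\Big)^{2K}\ge(Kb)^K\ge\binom{r+k}{k}.
$$

If $b<4K^3$, use $r=b$ and Lemma 8, noting that $(b+2)\delta\le1/K$.

In both cases $\mathcal P(\Lambda,r,k)$ approximates every $f\in\mathcal F$ within $8\epsilon$, and $r\le\binom{r+k}{k}\le D(\delta)$. Thus Lemma 9 applies with $M+\ln N\le H(\delta)D(\delta)$. Since $2\epsilon^{-8}\le D(\delta)$, the risk of SPF is at most $C\epsilon^2$ at a sample size of at most $H(\delta^4)D(\delta^4)$. Replacing $\epsilon$ by a small constant multiple of it completes the proof. ∎

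## 4. Lower Bounds by Max-affine Functions

We start with the linear class. Take a largest subset of $G$ with pairwise distances at least $\epsilon$. Its size $N$ is at least $N(G,\epsilon)$, and at least five because $G$ contains a segment of length two. Use the targets $\langle g,\cdot\rangle/2$ for $g$ in this set. The data carry at most $n/8$ nats of information about $g$. An estimator with risk $(\epsilon/8)^2$ identifies $g$ with error probability at most $1/4$. Fano's inequality gives

$$
n/8\ge\tfrac34\ln N-\ln2\ge H(\epsilon)/8 .
$$

The bound involving $D$ is harder. The subspace in (2) need not be well complemented, so a Lipschitz function on it, composed with the orthogonal projection, may have a large Lipschitz constant. We avoid this by constructing an almost linear family of admissible slopes and taking maxima of affine functions.

For the rest of this section fix

$$
r=b(\epsilon),\qquad k=\lceil1/\epsilon\rceil,\qquad\rho=c_0\epsilon^6,
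$$

where $c_0$ is a sufficiently small absolute constant. The constants $C$ below do not depend on $c_0$ unless they appear in an exponent of $\epsilon$.

### 4.1 An Almost Linear Family of Slopes

Identify the subspace $E$ of (2) with $\mathbb R^r$. By duality, $P_EG$ contains the Euclidean ball of radius $\epsilon$ in $E$. For $z\ne0$, let $\Theta(z)$ be the shortest $g\in G$ with $P_Eg=\epsilon z/|z|$. This defines an odd measurable map $\Theta:\mathbb R^r\to G$.

Its linear part $L=\mathbb E[\Theta(Z)Z^\top]$ satisfies $\|L\|_F\le1$ and $P_EL=\epsilon(\mathbb E|Z|/r)I$. Write the polar decomposition as $L=RA$, where $R^\top R=I_r$ and $A$ is symmetric positive definite. Then

$$
A\succeq\frac{\epsilon}{2\sqrt r}I,\qquad\operatorname{tr}A\le\sqrt r. \tag{9}
$$

Put $|z|_A^2=\langle Az,z\rangle$ and

$$
g(z)=T_\rho\Theta(z)=\rho Lz+e(z)\in G.
$$

Since $\Theta$ is odd, $e(0)=0$ and $\mathbb E|e(Z)|^2\le\rho^6$. By Markov's inequality, the set

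$$
\mathcal Z=\{z:\ |e(z)|\le\rho^2,\ |z|_A^2\le\sqrt r/\rho^2\}
$$

has Gaussian measure at least $1-2\rho^2$. Let $\mathcal N\ni0$ be a maximal $\rho r^{1/4}$-separated subset of $\mathcal Z$ in the norm $|\cdot|_A$. A volume comparison gives $|\mathcal N|\le(3/\rho^2)^r$.

For $x\in\mathbb R^d$ write $y=R^\top x$, which is standard Gaussian when $x\sim\gamma$. The affine functions $\ell_z(x)=\langle g(z),x\rangle-\frac\rho2|z|_A^2$ are 1-Lipschitz and satisfy

$$
\ell_z(x)=\tfrac\rho2|y|_A^2-\tfrac\rho2|z-y|_A^2+\langle e(z),x\rangle. \tag{10}
$$

### 4.2 Proof of Theorem 1(b)

Let $t(z)\in[0,1]^r$ apply the standard normal distribution function to each coordinate. Let $\mathcal A$ be the set of nonnegative integer vectors $\beta$ with $1\le\sum_i\beta_i\le k$. The functions $\sqrt2\cos(2\pi\langle\beta,t(z)\rangle)$ and $\sqrt2\sin(2\pi\langle\beta,t(z)\rangle)$, for $\beta\in\mathcal A$, are centered and orthonormal. List them as $\psi_1,\dots,\psi_M$, where $M=2(D(\epsilon)-1)\ge D(\epsilon)$.

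Let $\Gamma\sim N(0,I_M)$ and $\Psi=M^{-1/2}\sum_s\Gamma_s\psi_s$. This Gaussian field has unit variance, and its covariance satisfies

$$
\mathcal K(z,y)=\frac1{|\mathcal A|}\sum_{\beta\in\mathcal A}\cos\big(2\pi\langle\beta,t(z)-t(y)\rangle\big)\ge1-\frac{3k|z-y|}{\sqrt r}. \tag{11}
$$

Here we used $\cos s\ge1-|s|$ and the fact that the average of $\beta_i$ over $\mathcal A$ is at most $k/r$.

Define the 1-Lipschitz max-affine function

$$
F_\Gamma(x)=\max_{z\in\mathcal N}\big\{\ell_z(x)+\rho^2\Psi(z)\big\}.
$$

Let $X\sim\gamma$ be independent of $\Gamma$, let $y=R^\top X$, and let $z^*$ attain the maximum at $X$. Put

$$
\Omega=\max_{z\in\mathcal N}\big|\langle e(z),X\rangle+\rho^2\Psi(z)\big|.
$$

Each term is the absolute value of a centered Gaussian variable of variance at most $2\rho^4$, so

$$
\mathbb E\Omega\le2\rho^2\sqrt{\ln(2|\mathcal N|)}\le C\rho^{3/2}\sqrt r. \tag{12}
$$

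If $y\in\mathcal Z$, compare $z^*$ with the point of $\mathcal N$ nearest to $y$. By (10), $|z^*-y|_A^2\le\rho^2\sqrt r+4\Omega/\rho$. Together with (9) and (12), this gives

$$
\mathbb E\big[|z^*-y|^2\,\mathbb I\{y\in\mathcal Z\}\big]\le Cr\sqrt\rho/\epsilon .
$$

By (11) and the choice of $\rho$,

$$
\mathbb E\,\mathcal K(z^*,y)\ge1-4\rho^2-Ck\rho^{1/4}/\sqrt\epsilon\ge1/2 .
$$

For a function $h$, let $\theta(h)\in\mathbb R^M$ collect its inner products with the functions $\psi_s(R^\top\cdot)$. Let $f_\Gamma\in\mathcal F^{\rm cvx}$ be $F_\Gamma$ minus its $\gamma$-mean. Almost everywhere, $\partial F_\Gamma(X)/\partial\Gamma_s=\rho^2M^{-1/2}\psi_s(z^*)$. Gaussian integration by parts therefore gives

$$
\mathbb E\langle\Gamma,\theta(f_\Gamma)\rangle=\rho^2\sqrt M\,\mathbb E\,\mathcal K(z^*,y)\ge2a\sqrt M,\qquad\text{where }a=\rho^2/4. \tag{13}
$$

Take $f_*=af_\Gamma$, and suppose that $\hat f$ has risk at most $a^4$ on $\mathcal F^{\rm cvx}$. Let $\hat\theta$ be the projection of $\theta(\hat f)/a$ onto the unit ball. Then $\mathbb E|\hat\theta-\theta(f_\Gamma)|^2\le a^2$, so (13) implies $\mathbb E\langle\Gamma,\hat\theta\rangle\ge a\sqrt M$.

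On the other hand, $|\hat\theta|\le1$ and the Donsker–Varadhan inequality bound this correlation by the mutual information (compare Russo and Zou, 2016):

$$
\mathbb E\langle\Gamma,\hat\theta\rangle\le\sqrt{2I(\Gamma;\hat\theta)}\le\sqrt{n\,\mathbb E\|af_\Gamma\|_\gamma^2}\le a\sqrt n .
$$

Hence $n\ge M\ge D(\epsilon)$. Since $a^2\ge\epsilon^C$, the proof is complete. ∎

### 4.3 Proof of Theorem 2(b)

Take $F=\max_{z\in\mathcal N}\ell_z$, which is nonnegative because $\ell_0=0$. Integration by parts and convexity give

$$
\mathbb E\big[F(X)(|y|^2-r)\big]=\mathbb E\langle\nabla F(X),Ry\rangle\ge\mathbb EF(X)-\mathbb EF(X-Ry).
$$

By (10) and the estimate in (12), $\mathbb EF(X-Ry)\le C\rho^{3/2}\sqrt r$ and

$$
\mathbb EF(X)\ge\tfrac\rho2\,\mathbb E\big[|y|_A^2\,\mathbb I\{y\in\mathcal Z\}\big]-C\rho^{3/2}\sqrt r .
$$

The Cauchy–Schwarz inequality gives $\mathbb E[|y|^2\,\mathbb I\{y\notin\mathcal Z\}]\le r/2$. With (9) we conclude that $\mathbb E[F(X)(|y|^2-r)]\ge\rho\epsilon\sqrt r/16$.

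Let $f$ be $F$ minus its mean, and let $\dim V=m$. The function of $P_VX$ closest to $f$ is $h=\mathbb E[f\mid P_VX]$, and $\|h\|_\gamma\le1$. The variable $|y|^2-r$ has $L_2$ norm $\sqrt{2r}$. Its conditional expectation given $P_VX$ has norm $\sqrt2\|P_VRR^\top P_V\|_F\le\sqrt{2m}$. Therefore

$$
\rho\epsilon\sqrt r/16\le\sqrt{2m}+\sqrt{2r}\,\|f-h\|_\gamma .
$$

If $m\le(\rho\epsilon/64)^2r$, then $\|f-h\|_\gamma\ge\rho\epsilon/64$. ∎

## 5. Variants for Non-Gaussian Designs

We keep the definitions of $G$, $H$, and $b$. We now let $X=\Phi(Z)$, where $Z$ is standard Gaussian in any dimension and $\Phi$ is a Euclidean 1-Lipschitz map into $\mathbb R^d$. This includes the uniform distribution on $[0,1]^d$. By Caffarelli (2000), it also includes every density $e^{-U}$ with $\nabla^2U\succeq I$.

### 5.1 Lipschitz Images of Gaussian Measures

Let $\mathcal F_\Phi$ be the class of 1-Lipschitz functions that are centered under this design, and measure the risk under the same design. The next bound uses $H$ in place of $b$. In return, its exponent has the optimal dependence on $\epsilon$.

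**Theorem 10.** *For $\epsilon\in(0,1/2]$ and a known design, $n(\mathcal F_\Phi,\epsilon)\le(H(\epsilon^C)/\epsilon)^{C/\epsilon^2}$.*

Let $w$ be the mean of $\|\cdot\|$ under $\gamma$. Sudakov's inequality gives $H(\delta)\le1+Cw^2/\delta^2$, so for $n\ge3$ the minimax risk is at most

$$
C\,\frac{\ln\big((2+w)\ln n\big)}{\ln n}.
$$

For the Euclidean norm this matches the minimax rate $\ln d/\ln n$ in the range studied by Bizeul and Klartag (2025). For the max-norm it is $O((\ln\ln d+\ln\ln n)/\ln n)$.

*Proof.* Let $k=\lceil C_1/\epsilon^2\rceil$, with an absolute constant $C_1$ chosen below. Let $\Lambda$ be a smallest $k^{-3}$-cover of $G$. Use the scheme of Section 3.1 in the latent space, with $\rho=k^{-1/k}$, $J=k^8$, and $q=\lceil H(k^{-3})\rceil k^{22}$. To each $f\in\mathcal F_\Phi$ associate $u=T_\rho(f\circ\Phi)$.

Let $\Phi'$ be the Jacobian of $\Phi$. At almost every $\zeta$ we have $\langle\nabla(f\circ\Phi)(\zeta),v\rangle\le\|\Phi'(\zeta)v\|$ for all $v$, which means that $\nabla(f\circ\Phi)(\zeta)\in\Phi'(\zeta)^\top G$. So this gradient is within $k^{-3}$ of $\Phi'(\zeta)^\top\lambda(\zeta)$ for a measurable $\Lambda$-valued map $\lambda$. Integration by parts gives

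$$
u_1(x)=\frac{\rho}{\sqrt J}\int\nabla(f\circ\Phi)^\top d\pi_x,\qquad\pi_x=N\big(\rho x,(1-\rho^2+\rho^2/J)I\big).
$$

We may thus write $u(x+z/\sqrt J)=u_0+\ell_u+e_u$, where

$$
\ell_u=\frac\rho{\sqrt J}\int\langle\lambda(\zeta),\Phi'(\zeta)z\rangle\,d\pi_x(\zeta),\qquad
\mathbb E_z\ell_u^2\le\frac1J,\qquad
\int\mathbb E_ze_u^2\,d\mu\le\frac{2k^2}{J^2}.
$$

The last bound uses Lemma 6. For any two such functions $u$ and $u'$, we have $|\Delta_j[\ell_u\ell_{u'}]|\le\Xi_j(x)/J$, where

$$
\Xi_j(x)=\iint\max_{\lambda,\lambda'\in\Lambda}\Big|\Delta_j\big[\langle\lambda,\Phi'(\zeta)z\rangle\langle\lambda',\Phi'(\zeta')z\rangle\big]\Big|\,d\pi_x(\zeta)\,d\pi_x(\zeta').
$$

Bernstein's inequality and a union bound give $\mathbb E\,\Xi_j(x)\le C\sqrt{H(k^{-3})/q}\le Ck^{-11}$.

Write $h=u-u'=h_0+\ell+e$, and let $\tau=k^{-3}$. Since $h_0$ does not depend on $z$,

$$
\begin{aligned}
\Delta_j[h^2]&=2h_0\,\Delta_jh+\Delta_j[\ell^2]+\Delta_j[2\ell e+e^2]\\
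&\le q^{-1/2}h_0^2+q^{1/2}(\Delta_jh)^2+4\Xi_j/J+(\mathbb E_z+\hat{\mathbb E}_j)\big[\tau\ell^2+2e^2/\tau\big].
\end{aligned}
$$

Apply $(s-s')^2\le2s^2+2s'^2$ to each square, and insert the result in (5). We obtain

$$
\|u-u'\|_\gamma^2\le\|u-u'\|_{L_2(\nu_J)}^2+\beta(u)+\beta(u'), \tag{14}
$$

where the random quantity $\beta(u)\ge0$ does not depend on $u'$, and

$$
\mathbb E\beta(u)\le C\Big(\frac J{\sqrt q}+k^{-11}+\tau+\frac{k^2}{\tau J}\Big)\le Ck^{-3}.
$$

By Lemma 6, the quantity

$$
\tilde\beta(u)=\beta(u)+3\|u-u^{\le2k}\|_{L_2(\nu_J)}^2+k^{-3}\|u^{\le2k}\|_{L_2(\nu_J)}^2
$$

has mean at most $C_2k^{-3}$, where $C_2$ does not depend on $C_1$. Set $C_1=4C_2+7$.

Consider any finite $\epsilon$-separated subset of $\mathcal F_\Phi$. By (4), its distinct members satisfy

$$
\|u-u'\|_\gamma^2\ge\rho^{2k}(\epsilon^2-4/k)\ge(C_1-4)k^{-3}.
$$

By Markov's inequality, some realization of the array has $\tilde\beta\le2C_2k^{-3}$ for at least half of the members. By (14), the polynomials $u^{\le2k}$ of these members are $k^{-3/2}$-separated in $L_2(\nu_J)$. Their norms are at most $\sqrt{2C_2}$, and their restrictions to $W$ lie in a space of dimension at most $(qJ+1)^{2k}$. A volume comparison bounds the logarithm of the size of the set by $(kH(k^{-3}))^{Ck}$.

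Finally, apply Lemma 9 to the lines spanned by the members of a maximal separated set, and rescale $\epsilon$. ∎

### 5.2 Strongly Log-concave Designs

The multi-index structure persists without Gaussianity or independence.

**Theorem 11.** *Let $X$ have density $e^{-U}$ on $\mathbb R^d$, where $U$ is smooth and $\nabla^2U\succeq I$. For $\epsilon\in(0,1/2]$, every 1-Lipschitz function $f$ is within $\epsilon$ in $L_2$ of a function of at most $(b(\epsilon^C)/\epsilon)^{C/\epsilon^4}$ linear forms.*

*Proof.* Write $X=\Phi(Z)$, and let $V$ be the subspace given by Proposition 7 for $\Theta=(\nabla f)\circ\Phi$. Put

$$
h=f-\mathbb E[f\mid P_VX],\qquad s=\|h\|_{L_2},\qquad\tau=k^{-1/2},\qquad S=Q_V+\tau P_V .
$$

After a linear change of variables, $\mathcal L\varphi=-e^U\operatorname{div}(e^{-U}S\nabla\varphi)$ is minus the Langevin generator of a strongly log-concave measure. We use two standard facts about it (Bakry et al., 2014, Chapters 3 and 4). First, $\mathcal L(C_c^\infty)$ is dense in the centered $L_2$ functions. Second, Bochner's formula gives

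$$
\|\mathcal L\varphi\|_{L_2}^2\ge\mathbb E\|S^{1/2}\,\nabla^2\varphi\,S^{1/2}\|_F^2\ge\tau\,\mathbb E\|Q_V\nabla^2\varphi\|_F^2. \tag{15}
$$

Choose a sequence of $\varphi\in C_c^\infty$ with $\mathcal L\varphi\to h$, and let $\mathcal E=\mathbb E\langle S\nabla\varphi,\nabla\varphi\rangle=\mathbb E[\varphi\,\mathcal L\varphi]$. The design and its conditional laws given $P_VX$ satisfy the Poincaré inequality with constant one. Hence

$$
\mathcal E\le s\|Q_V\nabla\varphi\|_{L_2}+o(1)\|\nabla\varphi\|_{L_2},
$$

and so $\sqrt{\mathcal E}\le s+o(1)$.

Let $v=(Q_V\nabla\varphi)\circ\Phi$. Then $\|v\|_\gamma\le s+o(1)$. By (4) and (15), also $\|v-v^{\le k}\|_\gamma\le(\tau k)^{-1/2}(s+o(1))$. Consequently,

$$
\begin{aligned}
s^2=\mathbb E[fh]&=\mathbb E\langle\Theta,v\rangle+\tau\,\mathbb E\langle\nabla f,P_V\nabla\varphi\rangle+o(1)\\
&\le\|Q_V\Theta^{\le k}\|_\gamma\|v\|_\gamma+\|v-v^{\le k}\|_\gamma+\sqrt{\tau\mathcal E}+o(1)\\
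&\le9k^{-1/4}s+o(1).
\end{aligned}
$$

Take $k=\lceil(9/\epsilon)^4\rceil$. ∎

## 6. Conclusions

Under Gaussian designs, the additional cost of Lipschitz regression over linear regression is governed by the Bernstein dimension. It controls both the number of directions on which a Lipschitz function can depend and the sample complexity, for every norm and covariance matrix. Max-affine functions already exhibit the full difficulty.

Theorem 1 allows a polynomial change of the accuracy, so it does not determine exact rate exponents, such as Stone's exponent in fixed dimension. It also leaves a gap between the maximum and the product of $H$ and $D$. Closing these gaps, and finding estimators that are tractable for general norms, remain open.
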